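\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Conic Multi-Task Classification without a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
{\bf Keywords:} Multi-task Learning, Generalization Bound, Rademacher Complexity, Multiple Kernel Learning

\begin{abstract}
Conic Multi-task Learning (MTL) attaches a weight to each task's objective and allows the weights to be learned from data. Its theoretical basis is a generalization bound of Li, Georgiopoulos and Anagnostopoulos, which holds for all admissible weights simultaneously. Their argument discretizes the weights, applies a Rademacher bound at every grid point and adds up the failure probabilities. In this paper, we show that the grid is unnecessary. Every weighted hypothesis space lies between the unweighted one and a scaled copy of it, so a single event, which does not involve the weights, implies the bound for all of them. The proof is short, and the only result it quotes is McDiarmid's inequality. It also gives a stronger statement: for weights in $(1,r_\lambda)$, the factor $\sqrt{2}\,r_\lambda$ on the complexity term drops to at most $\sqrt{r_\lambda}$, and the additive penalty for choosing the weights disappears. Finally, it bypasses a miscounted sum in the original union bound.
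\end{abstract}

\section{Introduction}
\label{sec:introduction}

Multi-task Learning (MTL) \cite{Caruana1997} fits several predictors jointly, so that each one can profit from the data of the others. Given $T$ tasks, with parameters $\w_t$, training data $(\x_t,\boldsymbol{y}_t)$ and a regularized loss $f$, \textit{Conic MTL} \cite{Li2014} solves
\begin{equation}
\min_{\w \in \Omega(\w)} \; \sum_{t=1}^T \lambda_t f(\w_t,\x_t,\boldsymbol{y}_t)
\end{equation}
where the feasible set $\Omega(\w)$ couples the tasks, for instance through a shared kernel, and $\bl=(\lambda_1,\cdots,\lambda_T)$ is a vector of positive weights. The choice $\lambda_1=\cdots=\lambda_T=1$ is called \textit{Average MTL}.

If $\bl$ is learned from the sample, a generalization bound must hold for all admissible $\bl$ on one event. The main theorem of Li, Georgiopoulos and Anagnostopoulos \cite[Theorem 1]{Li2014} is such a bound for $\bl\in(1,r_\lambda)^T$, where $r_\lambda$ is an integer. Their argument, the only one for this theorem that we know of, first derives a bound for fixed $\bl$ from two monotonicity properties of Rademacher averages and from the deviation and contraction theorems in \cite{Maurer2006}. It then applies that bound at $(r_\lambda-1)^T$ grid points, each with its own confidence level, and estimates the resulting $T$-fold sum of probabilities. Lastly, it uses four comparisons to pass from an arbitrary $\bl$ to a nearby grid point.

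Uniformity over weights has also been studied in multi-objective learning. Cortes et al.\ \cite{Cortes2020} obtained a bound that depends on the size of the weight set. S\'uken\'ik and Lampert \cite{Sukenik2022} removed this dependence by fixing one good event and deducing the bounds for all scalarizations from it deterministically. Theirs is the closest earlier use of the principle that we follow. However, they keep the hypothesis space fixed and take a union bound over the objectives. Applied task by task, with $N$ examples each, this gives a confidence term of order $\sqrt{\ln(T/\delta)/N}$. In \cite{Li2014}, the hypothesis space varies with $\bl$ and the confidence term is of order $\sqrt{\ln(1/\delta)/(TN)}$.

In this paper, we reduce the theorem of \cite{Li2014} to the case of Average MTL by a rescaling. This removes the weighted fixed-$\bl$ bound, the grid, the union bound and the rounding step. The remaining case is the classical margin bound, which we also prove in full. The one result that we use without proof is the bounded differences inequality.

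\begin{proposition}[McDiarmid \cite{McDiarmid1989}]
\label{prop:mcdiarmid}
Let $H$ be a measurable real function of $n$ independent random variables, and suppose that changing any one of them changes $H$ by at most $c$. For $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}
H \leq E[H] + c\sqrt{\tfrac{n}{2}\ln\tfrac{1}{\delta}}.
\end{equation}
\end{proposition}

Section~\ref{sec:bound} states the bound and its two ingredients, Section~\ref{sec:consequences} discusses what they imply for Conic MTL, and Section~\ref{sec:conclusions} concludes. The complete proofs follow in the Supplementary Material.

Throughout, $\one$ is the vector of ones, $\succeq$ compares vectors entry by entry, and $\lmax \triangleq \max_t \lambda_t$. The symbol $E_\sigma$ denotes expectation over independent uniform signs $\sigma_t^i\in\{-1,+1\}$, with the sample held fixed.

\section{Generalization Bound}
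\label{sec:bound}

We work in the setting of \cite{Li2014}. The sample consists of $TN$ independent pairs $(\x_t^i,y_t^i)\in\mathcal{X}\times\{-1,+1\}$, $t=1,\cdots,T$, $i=1,\cdots,N$, where those of task $t$ are distributed as $(X_t,Y_t)$. For $\bt$ in a nonempty set $\Omega(\bt)$, let $\mathcal{H}_{\bt}$ be the reproducing kernel Hilbert space of the kernel $\sum_{m=1}^M\theta_m k_m$, and let $\phi$ be its feature map. The hypothesis space with weights $\bl$ is
\begin{equation}
\F_{\bl} \triangleq \Big\{\w=(\w_1,\cdots,\w_T) : \sum_{t=1}^T\lambda_t\|\w_t\|^2\leq R,\; \w_t\in\mathcal{H}_{\bt},\; \bt\in\Omega(\bt)\Big\}.
\end{equation}
As usual, the kernels $k_m$, the set $\Omega(\bt)$ and the constant $R>0$ are fixed before the sample is drawn, and suprema over hypotheses are taken to be measurable.

For $\rho>0$, the margin loss is $l(s)\triangleq\min\{1,\max\{0,1-s/\rho\}\}$. It takes values in $[0,1]$, is $1/\rho$-Lipschitz, and equals $1$ for $s\leq 0$. The expected error, the weighted empirical loss and the empirical Rademacher complexity are
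\begin{align}
er(\w) &\triangleq \frac{1}{T}\sum_{t=1}^T P\{Y_t\langle \w_t,\phi(X_t)\rangle\leq 0\},\\
\hat{er}_{\bl}(\w) &\triangleq \frac{1}{TN}\sum_{t=1}^T\sum_{i=1}^N \lambda_t\, l(y_t^i\langle \w_t,\phi(\x_t^i)\rangle),\\
R(\F_{\bl}) &\triangleq \frac{2}{TN}E_\sigma\Big[\sup_{\w\in\F_{\bl}}\sum_{t=1}^T\sum_{i=1}^N\sigma_t^i\langle \w_t,\phi(\x_t^i)\rangle\Big].
\label{eq:erc}
\end{align}

Our main result follows. Its second part is Theorem 1 of \cite{Li2014}.

\begin{theorem}
\label{thm:main}
Fix $\rho>0$ and $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $\bl\succeq\one$ and all $\w\in\F_{\bl}$,
\begin{equation}
er(\w)\leq \hat{er}_{\bl}(\w)+\frac{\sqrt{\lmax}}{\rho}R(\F_{\bl})+\sqrt{\frac{9\ln\frac{1}{\delta}}{2TN}}.
\label{eq:new}
\end{equation}
In particular, on the same event, for every integer $r_\lambda>1$, all $\bl\in(1,r_\lambda)^T$ and all $\w\in\F_{\bl}$,
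\begin{equation}
er(\w)\leq \hat{er}_{\bl}(\w)+\frac{\sqrt{2}\,r_\lambda}{\rho}R(\F_{\bl})
+\sqrt{\frac{9}{TN}\ln\left(\frac{2r_\lambda}{T}\sum_{t=1}^T\frac{1}{\lambda_t}\right)}
+\sqrt{\frac{9\ln\frac{1}{\delta}}{2TN}}.
\label{eq:original}
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} is obtained by combining two statements. The first handles the weights and is deterministic.

\begin{theorem}
\label{thm:comparison}
For every sample, every $\bl\succeq\one$ and every $\w\in\F_{\bl}$,
\begin{equation}
\w\in\F_{\one},\qquad
\hat{er}_{\one}(\w)\leq\hat{er}_{\bl}(\w),\qquad
R(\F_{\one})\leq\sqrt{\lmax}\,R(\F_{\bl}).
\label{eq:comparison}
\end{equation}
\end{theorem}

The second handles the randomness of the sample and involves no weights.

\begin{theorem}
\label{thm:average}
Fix $\rho>0$ and $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $\w\in\F_{\one}$,
\begin{equation}
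er(\w)\leq \hat{er}_{\one}(\w)+\frac{1}{\rho}R(\F_{\one})+\sqrt{\frac{9\ln\frac{1}{\delta}}{2TN}}.
\label{eq:average}
\end{equation}
\end{theorem}

We claim no novelty for Theorem~\ref{thm:average} or its proof. It is the margin bound of \cite{Koltchinskii2002,Bartlett2002} in the multi-task form of \cite{Maurer2006}, and it is also the case $\bl=\one$, $r_\lambda=1$ of the fixed-weight bound in \cite{Li2014}. Such bounds are often stated with $\ln\frac{2}{\delta}$. To get $\ln\frac{1}{\delta}$, we apply Proposition~\ref{prop:mcdiarmid} once, to the difference between the deviation and its Rademacher estimate, a device from the model selection literature \cite{BBL2002}. The contraction step is due to Ledoux and Talagrand \cite{Ledoux1991}, and we use its elementary proof as in \cite{Meir2003}. Our contribution is the observation that, through Theorem~\ref{thm:comparison}, this one case implies the bound for all weights at once.

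\section{Consequences for Conic MTL}
\label{sec:consequences}

First, our proof closes a gap in the derivation of (\ref{eq:original}). The union bound in the supplementary material of \cite{Li2014} replaces the left-hand side of
\begin{equation}
\sum_{k_1=2}^{r_\lambda}\cdots\sum_{k_T=2}^{r_\lambda}\frac{1}{T}\sum_{t=1}^T\frac{1}{k_t^2}
=(r_\lambda-1)^{T-1}\sum_{k=2}^{r_\lambda}\frac{1}{k^2}
\end{equation}
by $\sum_{k=2}^{r_\lambda}k^{-2}$, so the factor $(r_\lambda-1)^{T-1}$ is lost. That step is meant to show that $\sum_{k_1,\cdots,k_T}(\frac{1}{T}\sum_t k_t)^{-2}\leq 1$. This sum is in fact at least $(r_\lambda-1)^T/r_\lambda^2$, which grows exponentially in $T$ when $r_\lambda\geq 3$. Theorem~\ref{thm:main} shows that (\ref{eq:original}) is nevertheless true as stated.

Second, the proof compares Conic and Average MTL directly. Let $B(\bl,\w)$ and $B_{\mathrm{avg}}(\w)$ be the right-hand sides of (\ref{eq:original}) and (\ref{eq:average}). By Theorem~\ref{thm:comparison}, on every sample, each $\w\in\F_{\bl}$ with $\bl\in(1,r_\lambda)^T$ belongs to $\F_{\one}$ and satisfies
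\begin{equation}
B_{\mathrm{avg}}(\w)\leq B(\bl,\w).
\end{equation}
Hence minimizing (\ref{eq:original}) over the weights cannot certify a smaller error than the unweighted bound already does, and the same is true of (\ref{eq:new}). This compares upper bounds only. It is compatible with the experimental gains reported in \cite{Li2014}.

\section{Conclusions}
\label{sec:conclusions}

We proved the Conic MTL generalization bound from a single application of the unweighted margin bound and a rescaling of the hypothesis space. The argument requires neither a discretization of the weights nor an upper limit on them fixed in advance. It also lowers the coefficient of the complexity term and removes the penalty for selecting the weights.

\newpage

\section*{Supplementary Material}

We establish Theorems~\ref{thm:comparison} and~\ref{thm:average}, and then combine them to obtain Theorem~\ref{thm:main}.

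\subsection*{Proof to Theorem~\ref{thm:comparison}}

The first two claims hold because $\lambda_t\geq 1$ and because squared norms and losses are nonnegative. For the third, if $\bv\in\F_{\one}$, then $\bv/\sqrt{\lmax}\in\F_{\bl}$, with the same $\bt$, since
\begin{equation}
\sum_{t=1}^T\frac{\lambda_t}{\lmax}\|\bv_t\|^2\leq\sum_{t=1}^T\|\bv_t\|^2\leq R.
\end{equation}
The sum in (\ref{eq:erc}) scales linearly with the hypothesis, so $R(\F_{\one})/\sqrt{\lmax}\leq R(\F_{\bl})$. \qed

\subsection*{Proof to Theorem~\ref{thm:average}}

Index the $n\triangleq TN$ examples by $j=(t,i)$, and let all suprema range over $\F_{\one}$. Put $g_j(\w)\triangleq l(y_t^i\langle\w_t,\phi(\x_t^i)\rangle)\in[0,1]$ and
\begin{equation}
\Phi\triangleq\sup_{\w}\sum_j\big(E[g_j(\w)]-g_j(\w)\big),\qquad
\Psi\triangleq E_\sigma\Big[\sup_{\w}\sum_j\sigma_j g_j(\w)\Big].
\end{equation}
Since $l$ dominates the indicator of $(-\infty,0]$, every $\w\in\F_{\one}$ satisfies
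\begin{equation}
er(\w)\leq\hat{er}_{\one}(\w)+\Phi/n.
\label{eq:step0}
\end{equation}

\paragraph{Symmetrization.}
Let $\tilde g_j$ be $g_j$ evaluated on an independent copy of the sample. Then
\begin{equation}
E[\Phi]\leq E\Big[\sup_{\w}\sum_j\big(\tilde g_j(\w)-g_j(\w)\big)\Big]
=E\,E_\sigma\Big[\sup_{\w}\sum_j\sigma_j\big(\tilde g_j(\w)-g_j(\w)\big)\Big]\leq 2E[\Psi].
\end{equation}
The first step moves the expectation over the copy outside the supremum. The second holds because swapping any of the examples with their own copies preserves the joint distribution. The third splits the supremum in two and uses that $-\sigma$ is distributed as $\sigma$.

\paragraph{Concentration.}
Changing one example alters a single $g_j(\w)$, by at most $1$ for every $\w$. So each of $\Phi$ and $\Psi$ changes by at most $1$, and $\Phi-2\Psi$ changes by at most $3$. As $E[\Phi-2\Psi]\leq0$, Proposition~\ref{prop:mcdiarmid} gives, with probability at least $1-\delta$,
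\begin{equation}
\Phi\leq 2\Psi+3\sqrt{\tfrac{n}{2}\ln\tfrac{1}{\delta}}.
\label{eq:step1}
\end{equation}

\paragraph{Contraction.}
Fix the sample and let $u_j(\w)\triangleq\langle\w_t,\phi(\x_t^i)\rangle/\rho$. Since $l$ is $1/\rho$-Lipschitz and $|y_t^i|=1$, we have $g_j(\w)-g_j(\bv)\leq|u_j(\w)-u_j(\bv)|$. Thus, for any function $A:\F_{\one}\to\mathbb{R}$,
\begin{equation}
\begin{aligned}
\sup(A+g_j)+\sup(A-g_j)
&\leq\sup_{\w,\bv}\big(A(\w)+A(\bv)+|u_j(\w)-u_j(\bv)|\big)\\
&=\sup(A+u_j)+\sup(A-u_j),
\end{aligned}
\label{eq:twopoint}
\end{equation}
where the equality holds because the symmetry between $\w$ and $\bv$ lets us drop the absolute value. In $\Psi$, condition on all signs except $\sigma_j$, and let $A$ be the sum of the other $n-1$ terms. By (\ref{eq:twopoint}), replacing $g_j$ with $u_j$ does not decrease the average over $\sigma_j$. Making this replacement for each $j$ in turn yields
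\begin{equation}
2\Psi\leq 2E_\sigma\Big[\sup_{\w}\sum_j\sigma_j u_j(\w)\Big]=\frac{n}{\rho}R(\F_{\one}).
\label{eq:step2}
\end{equation}
Together, (\ref{eq:step0}), (\ref{eq:step1}) and (\ref{eq:step2}) give (\ref{eq:average}). \qed

\subsection*{Proof to Theorem~\ref{thm:main}}

The event of Theorem~\ref{thm:average} has probability at least $1-\delta$ and does not depend on $\bl$. On this event, take any $\bl\succeq\one$ and $\w\in\F_{\bl}$. By Theorem~\ref{thm:comparison}, $\w\in\F_{\one}$, so (\ref{eq:average}) applies, and the two inequalities in (\ref{eq:comparison}) turn it into (\ref{eq:new}).

If $\bl\in(1,r_\lambda)^T$, then $\sqrt{\lmax}\leq\sqrt{2}\,r_\lambda$ and $\frac{2r_\lambda}{T}\sum_t\frac{1}{\lambda_t}>2$, so the third term of (\ref{eq:original}) is positive. Also, $R(\F_{\bl})\geq0$, because $\F_{\bl}$ contains the zero hypothesis. Therefore (\ref{eq:new}) implies (\ref{eq:original}). \qed

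\end{document}
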